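# Error Accumulation Is Unavoidable in Sparse Factorization with Correlated Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse singular value decomposition writes the coefficient matrix of a multivariate regression as a sum of sparse unit-rank layers. Chen, Dong, Xu and Zheng (2020) bounded the layerwise errors of two deflation methods under Gaussian noise with bounded variances and arbitrary correlations. Their sequential bound grows exponentially with the index of the layer, while their parallel bound displays no accumulation. We determine how well any method can do in their model. If layer $\ell$ has at most $s_\ell$ nonzero entries and the $k$th singular value has relative gap $1/\theta$, then under mild dimension conditions the minimax Frobenius error for layer $k$ is of order
$$\sigma\theta\sqrt{(s_1+\cdots+s_k)\log(pq)/n}.$$
Their first-layer bound is therefore optimal. The exponential factor can be lowered to $\sqrt k$ and no further, and every estimator pays for the earlier layers even when the target has a single nonzero entry. We also find the minimax rate for a prescribed spectrum with strong signals. There, accumulation persists in a weaker form that depends only on the number of responses in each earlier layer and on its distance from the target in the spectrum.

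## 1 Introduction

Sparse matrix factorization is a standard tool for summarizing how many responses depend on many predictors. In biclustering (Lee et al., 2010) and association network learning (Uematsu et al., 2019), each unit-rank layer is read as a separate pathway. The accuracy of the individual layers thus matters as much as the accuracy of their sum.

The layers are usually computed by deflation, either in sequence (Mishra et al., 2017) or in parallel from an initial fit (Chen et al., 2012). Chen, Dong, Xu and Zheng (2020), hereafter CDXZ, analyzed both strategies in high dimensions. Three features of their bounds invite improvement. The sequential bound grows exponentially in the number of layers removed. The sparsities of the left and right singular vectors enter through their product, whereas known optimal rates involve their sum. Finally, the bounds deteriorate as the singular values approach one another. Their parallel bound displays only the sparsity of the target layer, which suggests that accumulation is a defect of one algorithm.

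Existing work does not decide which features are necessary. Multiplicative error propagation also appears in Liao et al. (2024) and Vandchali et al. (2025), but these are upper bounds for particular procedures. Yang et al. (2016) and Ma et al. (2020) proved minimax lower bounds for the whole matrix under independent noise. Birnbaum et al. (2013) did so for individual sparse principal components under white noise. Zheng et al. (2020) obtained bounds uniform over layers when the noise covariance has bounded eigenvalues. CDXZ bound only the noise variances, so their model allows a block of responses to share an unobserved factor. Such block correlation was used by Wang et al. (2024) to prove lower bounds for functionals of a sparse vector.

In this paper, we show that in the model of CDXZ accumulation is a property of the estimation problem itself. We prove that no estimator of layer $k$ escapes the cumulative sparsity of layers $1,\ldots,k$, and we attain the lower bound by convex programming. We then fix the singular values and determine how much accumulation remains for strong signals. To our knowledge, these are the first lower bounds in sparse factor regression in which one layer inherits error from the others under every estimator.

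Section 2 gives the framework and the worst-case rate. Section 3 treats a prescribed spectrum, and Section 4 lists what remains open. The proofs are in the Supplementary Materials.

## 2 A Minimax Framework for Sparse Factorization

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the Frobenius, nuclear and operator (or Euclidean) norms. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. The matrix $\Delta_T$ agrees with $\Delta$ on $T$ and is zero elsewhere. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Statements of CDXZ are quoted from the arXiv version; a journal version appeared as Chen et al. (2022).

### 2.1 The Model and the Deflation Bounds

We observe $Y=XC^*+E\in\mathbb R^{n\times q}$, where the design $X\in\mathbb R^{n\times p}$ is fixed, its columns have length $\sqrt n$, and $pq\ge2$. Put $A=X/\sqrt n$ and $Z=Y/\sqrt n$. The layers of $C^*$ are defined by
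$$C^*=\sum_{\ell=1}^{r^*}C_\ell^*,\qquad C_\ell^*=d_\ell^*u_\ell^*v_\ell^{*\top},\qquad d_1^*>\cdots>d_{r^*}^*>0,$$
where $\{Au_\ell^*\}$ and $\{v_\ell^*\}$ are orthonormal families. Let $\delta_\ell^*=d_\ell^*-d_{\ell+1}^*$, with $d_0^*=\infty$ and $d_{r^*+1}^*=0$.

With $s_k=\|C_k^*\|_0$, Theorems 2.1 and 2.2 of CDXZ bound the Frobenius errors of sequential and parallel pursuit, respectively, by
$$O\Big(\gamma_k\theta_k\sqrt{s_k\log(pq)/n}\Big)\quad\text{and}\quad O\Big(\psi_k\sqrt{s_k\log(pq)/n}\Big),\tag{1}$$
where
$$\theta_k=\frac{d_k^*}{\delta_k^*},\qquad \gamma_k=\prod_{\ell<k}\Big(1+\frac{24\phi_u\theta_\ell}{\rho_l}\Big),\qquad \psi_k=\frac{d_1^*\|C^*\|_2}{d_k^*\min(\delta_{k-1}^*,\delta_k^*)}.$$
Here $\rho_l\le1$ is a restricted eigenvalue at a sparsity level $s$. The number $\phi_u$, which CDXZ treat as a constant, is an upper bound on
$$\phi(s)=\sup\left\{\frac{|T|^{1/2}\|A^\top A\Delta\|_{\max}}{\|\Delta_T\|_F}:\ |T|\le s,\ \Delta\neq0,\ \|\Delta_{T^c}\|_1\le3\|\Delta_T\|_1\right\}.$$
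To compare (1) with a lower bound, we need the size of this quantity.

**Proposition 1.** *For every design and $1\le s\le p(q-1)$, we have $3s\le\phi(s)\le4s$.*

Thus $\gamma_k\ge(72s)^{k-1}$. The constant in the parallel bound is proportional to $\phi_u$ in its proof, and that theorem requires $s\ge\|C^*\|_0$. Except for the first sequential layer, both bounds therefore depend on the sparsity of the other layers. We ask how much of this dependence is necessary.

### 2.2 The Price of Earlier Layers

#### 2.2.1 Technical Conditions

**Condition 1.** *The rows of $E$ are independent $N(0,\Sigma)$ vectors, and $\max_j\Sigma_{jj}\le\sigma^2$.*

**Condition 2** (at level $S$). *For some $\rho\in(0,1]$, $\|A\Delta\|_F^2\ge\rho\|\Delta\|_F^2$ whenever $|T|\le S$ and $\|\Delta_{T^c}\|_1\le3\|\Delta_T\|_1$.*

**Condition 3.** *The first $N$ columns of $X$ are orthogonal, and $N\le q$.*

Condition 1 is the noise assumption of CDXZ and is in force throughout. Condition 2 is the restricted eigenvalue condition (Bickel et al., 2009) and is used only for upper bounds. The version in CDXZ implies it with $\rho=\rho_l/25$. Condition 3 is used only for lower bounds.

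Both design conditions hold for orthogonal designs. They also hold, with $\rho=1/2$, for any design with $N\le q$ leading orthogonal columns and mutual coherence at most $1/(32S)$. This allows $p>n$.

For a class $\mathcal C$ of coefficient matrices, define the minimax error of layer $k$ by
$$\mathcal R_k(\mathcal C)=\inf\Big\{t>0:\ \text{some estimator }\widehat C\text{ has }\sup_{C^*\in\mathcal C,\,\Sigma}P\big(\|\widehat C-C_k^*\|_F>t\big)\le\tfrac14\Big\},$$
where $\Sigma$ ranges over the matrices allowed by Condition 1.

Fix positive integers $\mathbf s=(s_1,\ldots,s_k)$ and $\theta\ge3$, and put $S=s_1+\cdots+s_k$. Let $\mathcal C(\mathbf s,\theta)$ consist of the matrices with $r^*\ge k$ such that
$$\|C_\ell^*\|_0\le s_\ell\ \ (\ell\le k),\qquad \|C_\ell^*\|_0\le\max_js_j\ \ (\ell>k),\qquad \min(\delta_{k-1}^*,\delta_k^*)\ge d_k^*/\theta.$$
Like the bounds (1), this class places no restriction on the scale of the signal.

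#### 2.2.2 Main Results

**Theorem 1** (Accumulation for every estimator). *Suppose Condition 3 holds and $144k^3\le S\le\sqrt N$. Then*
$$\mathcal R_k\{\mathcal C(\mathbf s,\theta)\}\gtrsim\sigma\theta\sqrt{S\log N/n}.$$
*The bound holds for one known $\Sigma$, under which a block of responses has pairwise correlation $1/2$ and all other correlations vanish. For $\theta=3$ it also holds over the matrices of rank at most $k+2$.*

The construction gives each earlier layer a weak contribution from the same unknown set of predictors. The common noise factor hides these contributions, but together they move one singular value past $d_k^*$. The data then cannot tell which layer is the $k$th. The difficulty is to keep every layer sparse both before and after the move. We do so by using nearly equal leading singular values and layers of different shapes under the two hypotheses.

To attain the bound, we combine the nuclear and $\ell_1$ penalties, as in Richard et al. (2012):
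$$\widehat C(t)\in\arg\min_C\ \tfrac12\|Z-AC\|_F^2+t\|AC\|_*+\lambda\|C\|_1.\tag{2}$$
For $\alpha>1$, set
$$\lambda=2\sigma\sqrt{2\alpha\log(pq)/n},\qquad \eta=3\lambda\sqrt{S/\rho},\qquad h=1/(8\theta).$$
Consider the grid $t_j=(2\eta/h)(1+h)^j$, $j\ge0$. Let $\hat t$ be the largest grid point $t$ at which the $k$th singular value of $A\widehat C(t)$ is at least $ht$. Let $\hat\mu$ be that singular value and $\hat v$ its right singular vector. Define
$$\widehat C_k=(1+\hat t/\hat\mu)\,\widehat C(\hat t)\,\hat v\hat v^\top,\tag{3}$$
and put $\widehat C_k=0$ if no grid point qualifies. Since $\widehat C(t)=0$ for $t\ge\|Z\|_2$, only $O(\theta\log(2+\|Z\|_2/\eta))$ convex programs are needed.

**Theorem 2** (Attainability). *Suppose Condition 2 holds at level $S$ and $C^*\in\mathcal C(\mathbf s,\theta)$. With probability at least $1-2(pq)^{1-\alpha}$,*
$$\|\widehat C_k-C_k^*\|_F\le300\,\rho^{-1}\theta\lambda\sqrt S.$$
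*The sparsity of the layers after the $k$th is not needed.*

Theorem 2 is close in spirit to the analysis of sparse principal subspaces by Vu et al. (2013). Together with Theorem 1, and when $\rho\asymp1$ and $\log N\asymp\log(pq)$, it gives
$$\mathcal R_k\{\mathcal C(\mathbf s,\theta)\}\asymp\sigma\theta\sqrt{\frac{(s_1+\cdots+s_k)\log(pq)}{n}}.\tag{4}$$
This has three consequences for (1).

First, for $k=1$ the sequential bound of CDXZ is minimax optimal, including its gap factor. The product sparsity $s_1=\|u_1^*\|_0\|v_1^*\|_0$ cannot be replaced by the sum under their noise condition.

Second, when all $s_\ell$ are equal, the best accumulation factor that depends only on $k$ is $\sqrt k$. The estimator (3) achieves it without any assumption on the gaps among the earlier layers.

Third, no refinement of an initial fit can remove the sparsity of the other layers. Take $k=2$, $s_2=1$ and $\theta=3$. The matrices in the proof of Theorem 1 then have rank at most three, $\psi_2\le18$ and $\|C^*\|_0\le s_1+2$. Every estimator of their one-entry second layer has worst-case error at least of order $\sigma\sqrt{s_1\log N/n}$. This is the rate of the lasso for the whole matrix. By Proposition 1, there is no conflict with (1).

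## 3 Accumulation under a Prescribed Spectrum

### 3.1 A Lower Bound at Every Signal Strength

Theorem 1 uses signals at the detection boundary. Accumulation also occurs for arbitrarily strong signals, as a rank-two example shows. Let $f\in\mathbb R^2$ be an unknown unit vector, let $w=m^{-1/2}(1,\ldots,1)^\top\in\mathbb R^m$, and take an orthogonal design with
$$C^*=d\,[\,I_2\ \ fw^\top\,].$$
The second layer is $d\,[\,I_2-ff^\top\ \ 0\,]$, which has at most four nonzero entries. Yet the two responses on which it lives carry no information about it. The vector $f$ must be learned from the other $m$ responses. If these share a noise factor, the error is of order $\min(d,\sigma\sqrt{m/n})$.

For the general statement, fix $d_1>\cdots>d_k>d_{k+1}\ge0$ with $d_{k-1}-d_k\ge d_k-d_{k+1}$, and put $\theta=d_k/(d_k-d_{k+1})$. Fix integers
$$b_1,\ldots,b_{k-1}\ge b_k=b\ge2\lceil\log_2k\rceil+4.$$
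Let $\mathcal D$ consist of the matrices with $d_{k+1}^*\le d_{k+1}$ and
$$d_\ell^*=d_\ell,\qquad \|u_\ell^*\|_0\le b,\qquad \|v_\ell^*\|_0\le b_\ell\qquad(\ell\le k),$$
whose later layers each involve at most $b$ predictors and $\max_jb_j$ responses. In this section,
$$S=b\sum_{\ell\le k}b_\ell,\qquad \Gamma_k=\sum_{\ell<k}\frac{d_k^2}{d_\ell^2-d_k^2}\,b_\ell .$$

**Theorem 3** (Lower bound for a prescribed spectrum). *If Condition 3 holds with $N\ge S^2$, then*
$$\mathcal R_k(\mathcal D)^2\gtrsim\min\Big\{d_k^2,\ \frac{\sigma^2}{n}\big(\theta^2b^2\log N+\theta\,\Gamma_k\big)\Big\}.$$
*The term containing $\Gamma_k$ is already forced by two matrices of rank at most $2k-1$.*

Theorem 3 also covers, up to logarithms, the large values of $k$ that Theorem 1 excludes. Take $b=2\lceil\log_2k\rceil+4$, $s\ge b^2$ and $b_\ell=\lfloor s/b\rfloor$ for $\ell<k$. Let $d_k$ be large and $d_\ell-d_k\asymp d_k/\theta$ for $\ell<k$. The resulting lower bound for $s$-sparse layers is $\sigma\theta\sqrt{ks/(n\log k)}$ for $k\ge2$.

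### 3.2 Sharpness for Strong Signals

**Theorem 4** (Matching upper bound). *Let $\Lambda=Sd_1/\{\rho\min_{\ell\le k}(d_\ell-d_{\ell+1})\}$. There is an absolute constant $K$ such that, if Condition 2 holds at level $S$ and $d_k\ge\Lambda^K\sigma\sqrt{\log(pq)/n}$, then*
$$\mathcal R_k(\mathcal D)^2\lesssim\frac{\sigma^2}{\rho^2n}\big(\theta^2b^2\log(pq)+\theta\,\Gamma_k\big).$$

The signal condition involves $p$ and $q$ only through a logarithm. The estimator fits a sparse unit-rank matrix to the undeflated response and penalizes its overlap with layer $\ell$ in proportion to $d_\ell^2-d_k^2$. It measures the overlaps by scores that are insensitive to errors in the pilot estimates, a device used for sparse factor models by Zheng et al. (2023). It requires the spectrum and a search over supports, so it serves as a benchmark.

Theorems 3 and 4 identify the cost of an earlier layer when signals are strong. In (4), the layer contributes its number of entries times a logarithm. Here it contributes only its number of responses, with a weight that decays as its singular value moves away from $d_k$.

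If the earlier singular values are within $O(d_k/\theta)$ of $d_k$, then $\theta\Gamma_k\asymp\theta^2\sum_{\ell<k}b_\ell$, so all of them count fully. If instead all successive gaps are at least $d_k/\theta$ and all $b_\ell=b$, then $\theta\Gamma_k\lesssim\theta^2b\log(2k)$. In that case accumulation does not affect the rate.

## 4 Discussion

Under the noise model of CDXZ, the error of a layer necessarily depends on the layers before it. We have determined this dependence up to constants, both in the worst case over signal strengths and for strong signals with a prescribed spectrum.

Several questions remain. Our lower bounds use a covariance with one large eigenvalue and do not apply when $\|\Sigma\|_2$ is bounded. For $S<144k^3$, the exact logarithmic factors are open. We have not determined whether sequential or parallel pursuit attains (4) with better tuning. It would also be useful to make (3) adaptive to $S$ and $\theta$, and to attain the rate of Theorem 4 in polynomial time.

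## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37, 1705–1732.

Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *Ann. Statist.*, 41, 1055–1084.

Cai, J.-F., Candès, E. J. and Shen, Z. (2010). A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.*, 20, 1956–1982.

Chen, K., Chan, K.-S. and Stenseth, N. C. (2012). Reduced rank stochastic regression with a sparse singular value decomposition. *J. R. Statist. Soc. B*, 74, 203–221.

Chen, K., Dong, R., Xu, W. and Zheng, Z. (2020). Statistically guided divide-and-conquer for sparse factorization of large matrix. arXiv:2003.07898.

Chen, K., Dong, R., Xu, W. and Zheng, Z. (2022). Fast stagewise sparse factor regression. *J. Mach. Learn. Res.*, 23(271), 1–45.

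Girardi, M. and Sweldens, W. (1997). A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.*, 3, 457–474.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Lee, M., Shen, H., Huang, J. Z. and Marron, J. S. (2010). Biclustering via sparse singular value decomposition. *Biometrics*, 66, 1087–1095.

Liao, F., Kim, J. L., Barnum, C. and Kyrillidis, A. (2024). On the error-propagation of inexact Hotelling's deflation for principal component analysis. *ICML*.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica*, 30. arXiv:1403.1922.

Mishra, A., Dey, D. K. and Chen, K. (2017). Sequential co-sparse factor regression. *J. Comput. Graph. Statist.*, 26, 814–825.

Richard, E., Savalle, P.-A. and Vayatis, N. (2012). Estimation of simultaneously sparse and low rank matrices. *ICML*.

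Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Uematsu, Y., Fan, Y., Chen, K., Lv, J. and Lin, W. (2019). SOFAR: large-scale association network learning. *IEEE Trans. Inform. Theory*, 65, 4924–4939.

Vandchali, M. A., Liao, F. and Kyrillidis, A. (2025). One rank at a time: cascading error dynamics in sequential learning. arXiv:2505.22602.

Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NeurIPS*.

Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.

Yang, D., Ma, Z. and Buja, A. (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. *J. Mach. Learn. Res.*, 17. arXiv:1405.0338.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102, 315–323.

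Zheng, Z., Li, Y., Wu, J. and Wang, Y. (2020). Sequential scaled sparse factor regression. arXiv:2011.08521.

Zheng, Z., Zhou, X., Fan, Y. and Lv, J. (2023). SOFARI: high-dimensional manifold-based inference. arXiv:2309.15032.

# Supplementary Materials

Write $\tau=\sigma/\sqrt n$, $M=AC^*$ and $W=E/\sqrt n$, so that $Z=M+W$. In the upper bounds we drop the stars from singular values and vectors, and put $x_\ell=Au_\ell$.

## A Proofs for the lower bounds

All matrices in this section are supported on the leading $N\times N$ corner. By Condition 3, their layers are those of the ordinary singular value decomposition. For an index set $J$, let $I_J$ be the coordinate projection, and let
$$w_J=\mathbf 1_J/\sqrt{|J|},\qquad \Sigma_J=\tfrac{\sigma^2}{2}(I+\mathbf 1_J\mathbf 1_J^\top).$$
The covariance $\Sigma_J$ satisfies Condition 1.

*Cells.* For orthonormal vectors $e,f,w$ and nonnegative coefficients, define
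$$B(e,f,w;\beta_1,\epsilon,\beta_2)=\beta_1ew^\top+\epsilon fw^\top+\beta_2ff^\top.$$
Its two singular values have product $\beta_1\beta_2$, and their squares sum to $\beta_1^2+\epsilon^2+\beta_2^2$. Its left singular vectors lie in $\operatorname{span}(e,f)$ and its right singular vectors in $\operatorname{span}(w,f)$. We will write each matrix as a sum whose terms have mutually orthogonal column spaces and mutually orthogonal row spaces. Its layers are then those of the terms.

*Sparse directions.* Given an integer $a$, let $L=\lfloor N/(2a)\rfloor$, and split a set $G$ of $aL$ coordinates into $a$ groups of size $L$. Let $\mathcal Z$ be the set of vectors that equal $a^{-1/2}$ at one coordinate of each group and vanish elsewhere.

*Ties.* Singular values other than the $k$th may be tied in our constructions. We break ties in any chosen order, keeping the singular vectors fixed. To do so, we slightly increase tied values above the $k$th and slightly decrease tied values below it. This preserves the $k$th layer and all sparsity and gap constraints. Each family is finite, so the effect on testing errors is arbitrarily small, and we suppress it.

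*Testing.* We use the following standard facts (Tsybakov, 2009, Chapter 2).

- If two families have $k$th layers at distance at least $t$, and mixtures over them have total variation distance below $1/2$, then $\mathcal R_k\ge t/2$.
- Total variation is at most $\sqrt{\chi^2}/2$ and at most $\sqrt{\mathrm{KL}/2}$.
- By Fano's inequality, any test among $m$ laws has average error at least $1-(\max\mathrm{KL}+\log2)/\log m$.

### A.1 Lemma A.1 and its proof

**Lemma A.1.** *Let $\Sigma=\Sigma_J$ and fix $C_0$. For $y\in\mathbb R^N$, let $P_y$ be the law of $Y$ under $C_0+yw_J^\top$. Then*
$$\mathrm{KL}(P_y,P_{y'})=\frac{\|y-y'\|_2^2}{\tau^2(1+|J|)},\qquad \mathbb E_0\Big[\frac{dP_y}{dP_0}\frac{dP_{y'}}{dP_0}\Big]=\exp\Big\{\frac{2\langle y,y'\rangle}{\tau^2(1+|J|)}\Big\}.$$

*Proof.* The vector $w_J$ is an eigenvector of $\Sigma_J$ with eigenvalue $\sigma^2(1+|J|)/2$. Hence $Yw_J$ is Gaussian with mean $XC_0w_J+Xy$ and covariance $\sigma^2(1+|J|)I_n/2$. It is independent of $Y(I-w_Jw_J^\top)$, whose law does not depend on $y$. Both formulas follow from those for a Gaussian shift, since $\langle Xy,Xy'\rangle=n\langle y,y'\rangle$. ∎

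### A.2 Lemma A.2 and its proof

**Lemma A.2.** *Every unit vector $c\in\mathbb R^m$ with positive entries is the first row of an orthogonal matrix with at most $1+\lceil\log_2m\rceil$ nonzero entries in each column.*

*Proof.* We use the unbalanced Haar basis (Girardi and Sweldens, 1997). Arrange the coordinates as the leaves of a binary tree of depth $\lceil\log_2m\rceil$. Consider an internal node whose children have leaf sets $T_1$ and $T_2$. Assign to it a unit row in $\operatorname{span}(c_{T_1},c_{T_2})$ orthogonal to $c$.

Two such rows have disjoint supports, or one is proportional to $c$ on the support of the other. So these $m-1$ rows and $c$ are orthonormal. A coordinate appears only in $c$ and in the rows of its ancestors. ∎

### A.3 Proof of Theorem 1

**Step 1: sizes.** We distinguish two cases.

- Case A: $s_k\le S/2$. Let $\mathcal I=\{\ell<k:s_\ell\ge S/(4k)\}$.
- Case B: $s_k>S/2$. Let $\mathcal I=\{k\}$.

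In both cases, $s_\ell\ge S/(4k)$ on $\mathcal I$ and $\sum_{\ell\in\mathcal I}s_\ell\ge S/4$. Put $m=|\mathcal I|$ and $a=\lfloor\sqrt{S/(36k)}\rfloor$. Then $a\ge2k$, and $9a^2\le s_\ell$ on $\mathcal I$.

Choose disjoint sets $J_\ell$ of size $\lfloor s_\ell/(9a)\rfloor\ge a$ for $\ell\in\mathcal I$, and let $J$ be their union. We have
$$a|J|\ge\frac S{72},\qquad 2(|J|+1)\le\frac{4S}{9a}\le\frac S{4k}.\tag{5}$$
Set
$$\epsilon^2=\frac{\tau^2a|J|\log N}{8},\qquad \delta=\frac\epsilon6,\qquad \beta=(\theta-3)\delta.$$
Abbreviate $B(e,f,w)=B(e,f,w;\beta,\epsilon,\beta)$. This cell has singular values
$$\kappa=\sqrt{\beta^2+\epsilon^2/4}+\epsilon/2\ge\theta\delta\qquad\text{and}\qquad\beta^2/\kappa\le\beta.$$

**Step 2: the hypotheses.** Let $D$ be a diagonal matrix with entries $(\theta-1)\delta$ and $(\theta-2)\delta$. In Case A it has $k-1-m$ further entries equal to $\kappa$. In Case B it has $k-1$ further entries equal to $2\kappa$.

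Take coordinate vectors $e_1,\ldots,e_m,f_1,\ldots,f_{m-1}$. These vectors, the sets $G$ and $J$, and the support of $D$ use disjoint coordinates. This is possible because $3k+N/2+S\le N$.

Let $\tilde w_1,\ldots,\tilde w_m$ be an orthonormal basis of $\operatorname{span}\{w_{J_\ell}:\ell\in\mathcal I\}$ with $\tilde w_m=w_J$. Take $\Sigma=\Sigma_J$ and define
$$C_0=D+\beta I_G+\beta e_mw_J^\top+\sum_{j<m}B(e_j,f_j,\tilde w_j),\qquad C_z=C_0+\epsilon zw_J^\top\quad(z\in\mathcal Z).$$

**Step 3: sparsity.** Every layer of $C_0$ has at most two rows and $|J|+1$ columns. By (5), it has at most $S/(4k)$ nonzero entries.

For $C_z$, put $f_m=z$. Then
$$C_z=D+\beta(I_G-zz^\top)+\sum_{j\le m}B(e_j,f_j,\tilde w_j).$$
The last sum is unchanged when the same orthogonal change of basis is applied to $(e_j)$, $(f_j)$ and $(\tilde w_j)$. Choose the change that takes $(\tilde w_j)$ to $(w_{J_\ell})$. The sum becomes
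$$\sum_{\ell\in\mathcal I}B(e'_\ell,f'_\ell,w_{J_\ell}),\qquad \|e'_\ell\|_0\le m,\quad \|f'_\ell\|_0\le m-1+a.$$
Each layer of cell $\ell$ has at most $3a$ rows and $3|J_\ell|$ columns, and hence at most $s_\ell$ nonzero entries. The term $\beta(I_G-zz^\top)$ splits into one-entry layers outside the support of $z$ and layers with at most $a^2$ entries inside it.

In Case A, the matrix $C_z$ has $k-1$ layers with singular value $\kappa$. We order them so that cell $\ell$ occupies position $\ell$. The matrix $C_0$ has $k-2$ such layers, of which $m-1$ come from cells. We place these in positions from $\mathcal I\cap\{1,\ldots,k-2\}$, a set with at least $m-1$ elements.

In Case B, the larger layer of the single cell of $C_z$ occupies position $k$. In both cases, all remaining positions up to $k$ hold one-entry layers of $D$. Thus all sparsity constraints hold.

**Step 4: gaps.** The triples $(d_{k-1}^*,d_k^*,d_{k+1}^*)$ are as follows, with the first entry read as $\infty$ if $k=1$.

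| | $C_z$ | $C_0$ |
|---|---|---|
| Case A | $(\kappa,\ (\theta-1)\delta,\ (\theta-2)\delta)$ | $((\theta-1)\delta,\ (\theta-2)\delta,\ (\theta-3)\delta)$ |
| Case B | $(2\kappa,\ \kappa,\ (\theta-1)\delta)$ | $(2\kappa,\ (\theta-1)\delta,\ (\theta-2)\delta)$ |

Since $\kappa\ge\theta\delta$, both gaps are at least $d_k^*/\theta$ in each triple. So all the matrices belong to $\mathcal C(\mathbf s,\theta)$. If $\theta=3$, then $\beta=0$ and their ranks are at most $k+2$.

The $k$th layers of $C_z$ and $C_0$ have disjoint supports. By (5), their distance is at least
$$(\theta-2)\delta\ge\theta\epsilon/18\gtrsim\theta\tau\sqrt{S\log N}.\tag{6}$$

**Step 5: indistinguishability.** We use the second moment method (Ingster and Suslina, 2003). Let $\bar P$ be the uniform mixture of the laws under $C_z$. For independent uniform $z,z'\in\mathcal Z$, the variable $\xi=a\langle z,z'\rangle$ is binomial with parameters $a$ and $1/L$. Also $a/L\le4a^2/N\le N^{-1/2}$. Lemma A.1 gives
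$$1+\chi^2(\bar P,P_0)\le\mathbb E\,N^{\xi/4}\le(1+N^{1/4}/L)^a\le\exp(N^{-1/4})\le e^{1/12},$$
where we used $N\ge144^2$. The total variation distance is below $0.15$. Together with (6), this proves the theorem. ∎

### A.4 Proof of Theorem 3

Rescale so that $d_k=1$. Put $\nu=d_{k+1}$, $g=1-\nu^2$ and $g_\ell=d_\ell^2-1$. Then $1/\theta\le g\le2/\theta$ and $\Gamma_k=\sum_{\ell<k}b_\ell/g_\ell$. It suffices to prove the two terms of the bound separately.

**The term from earlier layers.** Suppose $k\ge2$. For $\ell<k$, take disjoint sets $J_\ell$ of size $\lceil b_\ell/2\rceil$, with union $J$. Define
$$\epsilon_\ell=\sqrt{gg_\ell},\qquad \omega^2=\sum_{\ell<k}\frac{|J_\ell|}{\epsilon_\ell^2}\ge\frac{\theta\Gamma_k}{4},\qquad c_\ell=\frac{\sqrt{|J_\ell|}}{\omega\epsilon_\ell}.$$
Take distinct coordinate vectors $e_1,\ldots,e_{k-1},f_1,\ldots,f_k$ outside $J$. By Lemma A.2, the span of $f_1,\ldots,f_{k-1}$ has an orthonormal basis $h_1,\ldots,h_{k-1}$ with
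$$\langle h_\ell,f_1\rangle=c_\ell,\qquad \|h_\ell\|_0\le1+\lceil\log_2k\rceil.$$
Put $h_k=f_k$. For a rotation $O$ of the plane spanned by $f_1$ and $f_k$, let
$$C_O=(Oh_k)(Oh_k)^\top+\sum_{\ell<k}B(e_\ell,Oh_\ell,w_{J_\ell};\,d_\ell\nu,\epsilon_\ell,1).$$
Since $d_\ell^2\nu^2+\epsilon_\ell^2+1=d_\ell^2+\nu^2$, cell $\ell$ has singular values $d_\ell$ and $\nu$. Moreover, $Oh_\ell=h_\ell+c_\ell(Of_1-f_1)$ has at most $b/2$ nonzero entries. So the layers of cell $\ell$ have at most $b$ rows and $b_\ell$ columns. Therefore $C_O\in\mathcal D$, its rank is at most $2k-1$, and its $k$th layer is $(Oh_k)(Oh_k)^\top$.

The sum $\sum_{\ell\le k}(Oh_\ell)(Oh_\ell)^\top$ does not depend on $O$. Hence
$$C_O-C_I=(Of_1-f_1)\sum_{\ell<k}c_\ell\epsilon_\ell w_{J_\ell}^\top=\omega^{-1}(Of_1-f_1)\mathbf 1_J^\top.$$
Choose the angle $\varphi\in(0,\pi/3]$ of $O$ so that
$$t=\|Of_1-f_1\|_2=2\sin(\varphi/2)=\min(1,\tau\omega/2).$$
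With $\Sigma=\Sigma_J$, Lemma A.1 gives $\mathrm{KL}\le t^2/(\tau\omega)^2\le1/4$. The total variation distance is thus at most $8^{-1/2}<1/2$. The two $k$th layers are at distance $\sqrt2\sin\varphi\ge t$. It follows that
$$\mathcal R_k(\mathcal D)^2\gtrsim\min(1,\tau^2\theta\Gamma_k).$$

**The term from the target layer.** Let $a=\lfloor b/2\rfloor\ge2$. Since $N\ge b^4\ge256$, we have $L\ge\lfloor N^{3/4}\rfloor\ge64$. Each $z\in\mathcal Z$ has inner product above $1/2$ with at most $2^aL^{a/2}$ members of $\mathcal Z$. A greedy choice therefore gives a set $\mathcal Z_0\subset\mathcal Z$ with pairwise inner products at most $1/2$ and
$$|\mathcal Z_0|\ge(L/4)^{a/2}\ge16,\qquad \log|\mathcal Z_0|\gtrsim a\log N.$$
Set
$$\epsilon^2=\min\{g^2,\ \tau^2a\log|\mathcal Z_0|/8\},\qquad \beta_1=\sqrt{1-\epsilon^2/g}.$$
On disjoint coordinates outside $G$, take a set $J$ of size $a$, a coordinate vector $e$, and $D=\operatorname{diag}(d_1,\ldots,d_{k-1})$. For $z\in\mathcal Z_0$, define
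$$C_z=D+\nu(I_G-zz^\top)+B(e,z,w_J;\,\beta_1,\epsilon,\nu).$$
The cell has singular values $1$ and $\beta_1\nu\le\nu$. All singular vectors can be taken $b$-sparse, so $C_z\in\mathcal D$.

Direct multiplication shows that the $k$th left singular vector $u_z$ is proportional to $\beta_1e+(\epsilon/g)z$. Its squared coefficient on $z$ is thus at least $\epsilon^2/(2g^2)$. For $z\ne z'$, the squared distance between the $k$th layers is at least
$$2-2|\langle u_z,u_{z'}\rangle|\ge\frac{\epsilon^2}{g^2}\,(1-\langle z,z'\rangle)\ge\frac{\epsilon^2}{2g^2}.$$
Finally, $C_z-C_{z'}=\epsilon(z-z')w_J^\top$. With $\Sigma=\Sigma_J$, Lemma A.1 bounds each divergence by $2\epsilon^2/(a\tau^2)\le\frac14\log|\mathcal Z_0|$. By Fano's inequality, every test has average error at least $1/2$. Therefore
$$\mathcal R_k(\mathcal D)^2\gtrsim\epsilon^2/g^2\gtrsim\min(1,\tau^2\theta^2b^2\log N).\qquad∎$$

## B Proofs for the upper bounds

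Let $\mathcal A=\{\|A^\top W\|_{\max}\le\lambda/2\}$. Each entry of $A^\top W$ is a centered Gaussian with variance at most $\tau^2$. Hence $P(\mathcal A)\ge1-2(pq)^{1-\alpha}$. Applying Condition 2 to matrices with one nonzero column gives
$$\|u\|_2\le\|Au\|_2/\sqrt\rho\qquad\text{whenever }\|u\|_0\le S.\tag{7}$$

### B.1 Lemma B.1 and its proof

**Lemma B.1.** *Let $C(t)=\sum_\ell(d_\ell-t)_+u_\ell v_\ell^\top$ and $\Delta=\widehat C(t)-C(t)$. Under the assumptions of Theorem 2, on $\mathcal A$ and for all $t\ge d_{k+1}$, we have $\|A\Delta\|_F\le\eta$ and $\|\Delta\|_F\le\eta/\sqrt\rho$.*

*Proof.* The function $\Phi(H)=\frac12\|M-H\|_F^2+t\|H\|_*$ is 1-strongly convex. Its minimizer is obtained by soft-thresholding the singular values of $M$ at $t$ (Cai et al., 2010, Theorem 2.1), so it equals $AC(t)$. Up to a constant, the objective in (2) is $\Phi(AC)-\langle A^\top W,C\rangle+\lambda\|C\|_1$.

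Since $t\ge d_{k+1}$, the support $T$ of $C(t)$ has at most $S$ elements. Comparing the objective at $\widehat C(t)$ and $C(t)$ gives
$$\tfrac12\|A\Delta\|_F^2\le\langle A^\top W,\Delta\rangle+\lambda\big(\|C(t)\|_1-\|\widehat C(t)\|_1\big)\le\tfrac\lambda2\big(3\|\Delta_T\|_1-\|\Delta_{T^c}\|_1\big).$$
So Condition 2 applies to $\Delta$, and $\|A\Delta\|_F^2\le3\lambda\sqrt S\,\|\Delta\|_F\le\eta\|A\Delta\|_F$. Both bounds follow. ∎

### B.2 Proof of Theorem 2

Work on $\mathcal A$ and write $d=d_k$. Every grid point satisfies $\eta\le ht/2$. By Lemma B.1 and Weyl's inequality, no grid point $t\ge d$ qualifies.

A grid point in $[d(1-3h),\,d/(1+2h)]$ does qualify, because there $t\ge d_{k+1}$ and $d-t-\eta\ge ht$. The endpoints of this interval have ratio at least $1+h$. So the interval contains a grid point unless $d(1-3h)<t_0=16\theta\eta$.

If no grid point qualifies, it follows that $d\le19\theta\eta$. The error is then $\|C_k^*\|_F\le19\theta\eta/\sqrt\rho$ by (7).

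Otherwise $d(1-3h)\le\hat t<d$. Write $t=\hat t$ and $\mu=d-t$. Then
$$|\hat\mu-\mu|\le\eta,\qquad t/\hat\mu\le8\theta,\qquad 0<\mu\le3hd\le d_{k-1}-d_k.$$
Let $\hat x=A\widehat C(t)\hat v/\hat\mu$. We use Corollary 1 of Yu et al. (2015). It states that the $k$th unit eigenvectors of two symmetric matrices differ, up to sign, by at most $2^{3/2}$ times the operator norm of the difference, divided by the smaller adjacent eigengap of one of the matrices.

Apply this to the symmetric dilations of $AC(t)$ and $A\widehat C(t)$. For the former, the gap is at least $\mu$. After a common change of sign,
$$\|\hat x-x_k\|_2\le4\eta/\mu,\qquad \|\hat v-v_k\|_2\le4\eta/\mu.$$
The vector $y=C(t)(\hat v-v_k)$ is $S$-sparse, and
$$Ay=\hat\mu\hat x-\mu x_k-A\Delta\hat v$$
has norm at most $6\eta$. By (7) and Lemma B.1,
$$\|\widehat C(t)\hat v-\mu u_k\|_2=\|\Delta\hat v+y\|_2\le7\eta/\sqrt\rho.$$
Since $\|u_k\|_2\le\rho^{-1/2}$, we obtain $\|\widehat C(t)\hat v\hat v^\top-\mu u_kv_k^\top\|_F\le11\eta/\sqrt\rho$. As $C_k^*=(1+t/\mu)\mu u_kv_k^\top$, we conclude that
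$$\|\widehat C_k-C_k^*\|_F\le\Big(1+\frac t{\hat\mu}\Big)\frac{11\eta}{\sqrt\rho}+\frac{t\,|\hat\mu-\mu|}{\hat\mu\sqrt\rho}\le\frac{100\,\theta\eta}{\sqrt\rho}=\frac{300\,\theta\lambda\sqrt S}{\rho}.\qquad∎$$

### B.3 Proof of Theorem 4

Rescale so that $d_k=1$, and put $g_\ell=d_\ell^2-1$. Take $\alpha=7$, so that $P(\mathcal A)\ge0.95$, and work on $\mathcal A$.

We have $\Lambda\ge16$, and each of $k$, $\theta$, $b_\ell$, $d_\ell$, $1/g_\ell$ and $1/\rho$ is at most $\Lambda$. We write $\bar\lambda$ for any quantity of the form $\Lambda^c\lambda$ with $c$ absolute, where $c$ may change between lines. For $K$ large, the signal condition makes every such quantity below smaller than any prescribed absolute constant.

By (7), if $x=Au$ and $\|u\|_0\le2b\le S$, then
$$|x^\top Wv|\le\tfrac\lambda2\|u\|_1\|v\|_1\le\lambda\sqrt{b\|v\|_0/\rho}\;\|x\|_2\|v\|_2.\tag{8}$$

**Step 1: pilot estimates.** Define the compact sets
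$$\mathcal S_\ell=\{(u,v):\|u\|_0\le b,\ \|v\|_0\le b_\ell,\ \|Au\|_2=\|v\|_2=1\}.$$
For $\ell<k$, apply Theorem 2 to layer $\ell$ with gap parameter $\Lambda$. On $\mathcal A$, the error of $\widehat C_\ell$ is at most $\bar\lambda$. Let $(\tilde u_\ell,\tilde v_\ell)$ minimize $\|d_\ell uv^\top-\widehat C_\ell\|_F$ over $\mathcal S_\ell$, and put $\tilde x_\ell=A\tilde u_\ell$.

This projection at most doubles the error. Also, $A$ expands $2b$-sparse vectors by a factor of at most $\sqrt{2b}$. Hence
$$2-2\langle\tilde x_\ell,x_\ell\rangle\langle\tilde v_\ell,v_\ell\rangle=\|\tilde x_\ell\tilde v_\ell^\top-x_\ell v_\ell^\top\|_F^2\le\bar\lambda^2.$$
After a common change of sign, this gives
$$\|\tilde x_\ell-x_\ell\|_2+\|\tilde v_\ell-v_\ell\|_2\le\bar\lambda.\tag{9}$$

**Step 2: the estimator.** Define the linear scores and the criterion
$$H_\ell(x,v)=d_\ell\tilde x_\ell^\top(Zv-x)+\tilde v_\ell^\top(Z^\top x-v),\qquad F(x,v)=-2x^\top Zv+2\sum_{\ell<k}\frac{H_\ell(x,v)^2}{g_\ell}.$$
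Let $(\hat u,\hat v)$ minimize $F(Au,v)$ over $\mathcal S_k$. The estimator is $\hat u\hat v^\top$. The criterion is unaffected by the sign changes in Step 1, and $F(-x,-v)=F(x,v)$. We may thus assume $\langle\hat v,v_k\rangle\ge0$. Put
$$\hat x=A\hat u,\quad \Delta_x=\hat x-x_k,\quad \Delta_v=\hat v-v_k,\quad r=\|\Delta_x\|_2+\|\Delta_v\|_2,\quad \pi_\ell=\langle v_\ell,\hat v\rangle.$$

**Step 3: curvature.** Let $|\cdot|$ denote the matrix absolute value, and set
$$Q=\|\hat x-M\hat v\|_2^2+\hat v^\top|I-M^\top M|\,\hat v=2-2\hat x^\top M\hat v+2\sum_{\ell<k}g_\ell\pi_\ell^2.$$
The matrix $|I-M^\top M|$ annihilates $v_k$, and its other eigenvalues are at least $1/\theta$. Therefore
$$\|\Delta_v\|_2^2\le2\theta Q,\qquad \|M\Delta_v\|_2^2\le\|\Delta_v\|_2^2+Q,\qquad \sum_{\ell<k}g_\ell\pi_\ell^2\le Q.$$
Since $\Delta_x=(\hat x-M\hat v)+M\Delta_v$, we get
$$r+\|M\Delta_v\|_2\lesssim\sqrt{\theta Q}.\tag{10}$$

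**Step 4: expansion.** Let $\zeta_\ell=d_\ell x_\ell^\top Wv_k+x_k^\top Wv_\ell$. By (8), $|\zeta_\ell|\le\bar\lambda$. Since $Mv_k=x_k$ and $M^\top x_k=v_k$, (8) and (9) give
$$H_\ell(x_k,v_k)=d_\ell\tilde x_\ell^\top Wv_k+x_k^\top W\tilde v_\ell=\zeta_\ell+O(\bar\lambda\lambda).$$
In $H_\ell(\Delta_x,\Delta_v)$, replace $Z$ by $M$ using (8), and replace the pilots by their targets using (9). This gives
$$H_\ell(\Delta_x,\Delta_v)=d_\ell x_\ell^\top(M\Delta_v-\Delta_x)+v_\ell^\top(M^\top\Delta_x-\Delta_v)+O(\bar\lambda r)=g_\ell\pi_\ell+O(\bar\lambda r).$$
Expanding the squares in $F(\hat x,\hat v)\le F(x_k,v_k)$ now yields
$$Q\le2\langle W,\hat x\hat v^\top-x_kv_k^\top\rangle-4\sum_{\ell<k}\pi_\ell\zeta_\ell+\bar\lambda(r^2+\lambda r).\tag{11}$$

**Step 5: the noise terms.** Write $\hat x\hat v^\top-x_kv_k^\top=\Delta_x\hat v^\top+x_k\Delta_v^\top$. By (8), the first term on the right of (11) is $O(\lambda br/\sqrt\rho)$.

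With $M_<=\sum_{\ell<k}d_\ell x_\ell v_\ell^\top$, we have
$$\sum_{\ell<k}\pi_\ell\zeta_\ell=\langle M_<\hat v,Wv_k\rangle+\sum_{\ell<k}\pi_\ell\,x_k^\top Wv_\ell.$$
The vector $M_<\hat v=M_<\Delta_v$ lies in one of at most $q^b$ fixed subspaces of dimension at most $b$. The vector $Wv_k$ has independent Gaussian coordinates with common variance $v_k^\top\Sigma v_k/n\le\tau^2b$. A chi-square tail bound and a union bound show that, with probability at least $0.95$,
$$|\langle M_<\hat v,Wv_k\rangle|\lesssim\tau b\sqrt{\log(pq)}\,\|M_<\Delta_v\|_2\lesssim\lambda b\,\|M\Delta_v\|_2.$$
By the Cauchy–Schwarz inequality, the remaining sum is at most $\sqrt{QV}$ in absolute value, where
$$V=\sum_{\ell<k}\frac{(x_k^\top Wv_\ell)^2}{g_\ell},\qquad \mathbb EV=\sum_{\ell<k}\frac{v_\ell^\top\Sigma v_\ell}{ng_\ell}\le\tau^2\Gamma_k.$$
Thus $V\le10\tau^2\Gamma_k$ with probability at least $0.9$.

All these events hold together with probability at least $0.8$. On them, (10) and (11) give
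$$Q\lesssim\sqrt Q\,\big(\lambda b\sqrt{\theta/\rho}+\tau\sqrt{\Gamma_k}\big)+\bar\lambda Q.$$
For $K$ large, the last term is absorbed into the left side. By (7) and (10),
$$\|\hat u\hat v^\top-u_kv_k^\top\|_F^2\le\frac{r^2}{\rho}\lesssim\frac{\theta Q}{\rho}\lesssim\frac{\tau^2}{\rho^2}\big(\theta^2b^2\log(pq)+\theta\Gamma_k\big).\qquad∎$$

## C Proof of Proposition 1

The entries of $A^\top A$ have absolute value at most one. For $\Delta$ and $T$ as in the definition of $\phi(s)$,
$$\|A^\top A\Delta\|_{\max}\le\|\Delta\|_1\le4\sqrt{|T|}\,\|\Delta_T\|_F.$$
Hence $\phi(s)\le4s$.

Conversely, let $T$ consist of $s$ positions outside the last column. Let $\Delta$ equal $1$ on $T$, equal $3s$ at position $(1,q)$, and vanish elsewhere. Then $\|\Delta_{T^c}\|_1=3\|\Delta_T\|_1$ and $\|\Delta_T\|_F=\sqrt s$. The $(1,q)$ entry of $A^\top A\Delta$ is $3s$, so $\phi(s)\ge3s$. ∎
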